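\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp thresholds for deconvolution on graphs with spatially varying times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when heat kernels on a finite graph, one centered at each vertex and each with its own time parameter, are linearly independent. A first main result shows that they are whenever the times lie in an interval shorter than $8\log(1+\sqrt2)/\|\Delta\|$. A second main result allows an arbitrarily large range of times, provided that the times at adjacent vertices differ by at most $2\beta_0/\|\Delta\|$, where $\beta_0=0.66274\ldots$ is the Laplace limit. Both constants are best possible, as shown by rook's graphs and by cycles, respectively. Under either condition, every superposition of the kernels can be recovered from noisy data, with an error bound that involves neither the number of sources, their separation, nor the size of the graph.
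\end{abstract}

\maketitle

\section{Introduction}

Deconvolution seeks the sources of a signal that is only observed after smoothing. In Euclidean settings, well separated point sources can be found by convex optimization \cite{CFG}. On a graph, the heat semigroup $\{e^{t\Delta}\}_{t\ge0}$ provides a natural smoothing. It has been used for source localization \cite{PBV} and for building dictionaries with several diffusion times \cite{TDKF}. Bodmann and May \cite{BM} gave recovery guarantees for sparse superpositions of heat kernels. They also considered a model in which each source has diffused for its own known time $t_y\ge0$, so that one observes
$$
 f=Ag+\omega,\qquad Ag=\sum_{y\in V}g(y)\,e^{t_y\Delta}\delta_y .
$$
Here, $V$ is the vertex set, $\delta_y$ is the unit mass at $y$, and the noise satisfies $\|\omega\|_2\le\epsilon$. The operator $A$ is a node-variant graph filter in the sense of \cite{SMR}. The recovery procedure in \cite{BM} is the following.

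\begin{definition}\label{def:LP}
A vector $\hat g\in\ell^2(V)$ solves (LP$'$) if it has the least $\ell^1$-norm among all $\tilde g$ with $\|A\tilde g-f\|_2\le\epsilon$.
\end{definition}

When all times agree, $A=e^{t\Delta}$ is invertible and noise is the only obstacle to recovery. This paper addresses a question that arises only in the more general model: \emph{how unequal can the times be before the heat kernels become linearly dependent?} We measure the variation of the times globally and locally, by
$$
 \tau=\max_{x,y\in V}|t_x-t_y| \qquad\text{and}\qquad \eta=\max_{\{x,y\}\in E}|t_x-t_y| ,
$$
where $E$ is the edge set. With $\Lambda=\|\Delta\|$, we prove that on every finite weighted graph, each of the conditions
\begin{equation}\label{eq:conditions}
 \Lambda\tau<8\log(1+\sqrt2)=7.0509\ldots
 \qquad\text{or}\qquad
 \Lambda\eta\le 2\max_{r>0}\frac{r}{\cosh r}=1.3254\ldots
\end{equation}
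makes $A$ invertible, with an explicit bound for the inverse. Neither constant can be increased. Moreover, assumptions on sparsity or separation cannot improve the first constant by as much as $0.01\%$, because on a graph with $49$ vertices, (LP$'$) fails to identify a single source at $\Lambda\tau=7.0515\ldots$.

We compare this with earlier work. The guarantee for (LP$'$) in \cite[Section 5]{BM} concerns $J$ separated sources and requires $e^{\Lambda t_y}-1\le1/(4\sqrt J)$ for all $y$. Results on dynamical sampling \cite{ABKMP,HNT} concern the adjoint problem, but for repeated or random samples of bandlimited signals. The closest results we know come from ordinary differential equations. Invertibility of $A$ amounts to uniqueness in Nicoletti's problem, in which each component of a solution is prescribed at its own time. By work of Lasota and Olech \cite{LO} and Nehari \cite{Nehari}, see also \cite{Friedland}, if every component of a nonzero solution of $u'=H(t)u$ has a zero in $[a,b]$, then $\int_a^b\|H(t)\|\,dt\ge\pi/2$. This is optimal for general systems. Applied to $H=\Delta+\frac\Lambda2\Id$, it gives invertibility for $\Lambda\tau<\pi$. We show that for constant symmetric matrices, the optimal constant is $4\log(1+\sqrt2)$ in place of $\pi/2$. Conditions in terms of $\eta$ resemble those for differential equations with small delays \cite{Driver}, but we know of no earlier sharp result for our problem.

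The two constants have different origins. In an eigenbasis of $\Delta$, and up to diagonal factors, $A$ is the entrywise product of an orthogonal matrix and a Gaussian kernel. The first threshold is reached when the unit vectors representing this kernel no longer fit in a cone of half-angle $\pi/4$. For the second, we let the times grow linearly along the integers and follow a suitably normalized heat kernel along the resulting line in space-time. The threshold is the slope at which this kernel changes from exponential decay to exponential growth.

Section~\ref{sec:prelim} fixes notation and relates invertibility to recovery. Sections~\ref{sec:window} and~\ref{sec:slow} treat the two conditions in \eqref{eq:conditions}, each followed by the examples that prove its sharpness. Section~\ref{sec:noise} draws the consequences for noisy data.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
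An edge-weighted finite graph $(V,E,b)$ is a finite simple graph with a weight $b(x,y)=b(y,x)>0$ on each edge $\{x,y\}\in E$. Its Laplacian is
$$
 (\Delta f)(x)=\sum_{y:\{x,y\}\in E}b(x,y)\,(f(y)-f(x)) .
$$
We assume $E\ne\emptyset$, so $-\Delta$ is symmetric with spectrum in $[0,\Lambda]$, where $\Lambda=\|\Delta\|>0$. The graph is unweighted if all weights equal one.
\end{definition}

All operator norms refer to $\ell^2(V)$. We write $t_{\min}$ and $t_{\max}$ for the smallest and largest of the times. Multiplying the weights by a positive constant and dividing the times by the same constant changes none of $A$, $\Lambda\tau$ and $\Lambda\eta$, so the normalization of $\Delta$ is immaterial.

\begin{definition}
Let $r_0=1.1996\ldots$ be the positive solution of $r\tanh r=1$. The Laplace limit is
$$
 \beta_0=\max_{r>0}\frac r{\cosh r}=\frac{r_0}{\cosh r_0}=\frac1{\sinh r_0}=0.66274\ldots .
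$$
\end{definition}

\begin{lemma}\label{lem:equiv}
If $\epsilon=0$, then every nonnegative $g$ with $Ag=f$ solves (LP$'$). Moreover, the following are equivalent:
\begin{enumerate}
\item $A$ is invertible.
\item The only solution of $\partial_tu=\Delta u$ on $V\times\mathbb R$ with $u(x,t_x)=0$ for all $x\in V$ is $u=0$.
\item Each nonnegative $g$ is the unique solution of (LP$'$) for $f=Ag$ and $\epsilon=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each column of $A$ sums to one. Thus, $A\tilde g=Ag$ and $g\ge0$ imply $\|\tilde g\|_1\ge\sum_y\tilde g(y)=\|g\|_1$, which is the first claim. The identity $(A^*a)(x)=(e^{t_x\Delta}a)(x)$ shows that (1) and (2) are equivalent. Under (1), there is only one feasible vector, which gives (3). If $Ac=0$ with $c\neq0$ real, then the positive and negative parts of $c$ are distinct solutions for the same data, so (3) fails.
\end{proof}

We note that a linear dependence requires at least three distinct times. Indeed, if the times take only two values $s<t$, then $\det(e^{-s\Delta}A)$ is a principal minor of the positive definite matrix $e^{(t-s)\Delta}$.

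\section{Recovery for Times in a Bounded Window}\label{sec:window}

For $\theta>0$ and $s\in[-1,1]$, we define the unit vector
$$
 k_s=e^{-\theta s^2/2}\Bigl(\frac{\theta^{n/2}s^n}{\sqrt{n!}}\Bigr)_{n\ge0}\in\ell^2(\mathbb N_0),
 \qquad\text{so}\qquad \langle k_\sigma,k_s\rangle=e^{-\theta(\sigma-s)^2/2} .
$$
The first step is to enclose these vectors in a narrow cone. Its opening is expressed by
$$
 \gamma(\theta)=
 \begin{cases}
 e^{-2\theta}&\text{if }\cosh\theta\le e^{\theta/2},\\[1ex]
 \dfrac{(1+e^{-\theta/2})^2-2}{(1+e^{-\theta/2})^2+2}&\text{otherwise.}
 \end{cases}
$$
The first case applies for $0\le\theta\le1.2187\ldots$, and $\gamma(\theta)>0$ exactly when $\theta<2\log(1+\sqrt2)$.

Finding such a cone is dual to a minimal energy problem studied by Adler, Moldavskaya and Samorodnitsky \cite{AMS}, where measures with two and three atoms arise for the Gaussian kernel. The two axes below correspond to these measures. We verify the required inequalities directly.

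\begin{lemma}\label{lem:cone}
For $0<\theta\le3$, there is a unit vector $w\in\ell^2(\mathbb N_0)$ such that
$$
 \langle k_s,w\rangle\ge\Bigl(\frac{1+\gamma(\theta)}2\Bigr)^{1/2}\qquad\text{for all }s\in[-1,1].
$$
\end{lemma}

\begin{proof}
For $a>0$, let $w_a$ have the entry $1$ at $n=0$, the entries $a\theta^{n/2}/\sqrt{n!}$ at even $n\ge2$, and zeros at odd $n$. Then
$$
 \langle k_s,w_a\rangle=e^{-\theta s^2/2}\bigl(1+a(\cosh\theta s-1)\bigr),\qquad
 \|w_a\|_2^2=1+a^2(\cosh\theta-1).
$$
We take $w=w_a/\|w_a\|_2$ for a suitable $a$.

If $\cosh\theta\le e^{\theta/2}$, let $a=1$. The function $u\mapsto\log\cosh(\theta\sqrt u)-\theta u/2$ is concave on $[0,1]$, because $(\tanh x)/x$ decreases for $x>0$. Its minimum is therefore at an endpoint, and by assumption it is at $u=1$. Hence $\langle k_s,w\rangle^2\ge e^{-\theta}\cosh\theta=(1+e^{-2\theta})/2$.

Otherwise, let $a=(e^{\theta/2}-1)/(\cosh\theta-1)$. Then
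$$
 \|w_a\|_2^2=1+\frac2{(1+e^{-\theta/2})^2}=\frac2{1+\gamma(\theta)},
$$
so it suffices to show $\langle k_s,w_a\rangle\ge1$. We expand
$$
 1+a(\cosh\theta s-1)-e^{\theta s^2/2}=\sum_{n\ge1}c_ns^{2n},\qquad
 c_n=\frac{\theta^n}{2^nn!}\Bigl(\frac{a\theta^n}{(2n-1)!!}-1\Bigr).
$$
The choice of $a$ gives $\sum_nc_n=0$. Since $\theta\le3$, the sequence $\theta^n/(2n-1)!!$ is nonincreasing for $n\ge1$. Thus, there is $m\ge1$ with $c_n\ge0$ for $n\le m$ and $c_n\le0$ for $n>m$. For $|s|\le1$, we conclude $\sum_nc_ns^{2n}\ge s^{2m}\sum_nc_n=0$.
\end{proof}

Next, we combine the cone with Schur's classical estimate for entrywise products.

\begin{lemma}\label{lem:schur}
Let $U$ be a real orthogonal matrix, $0<\theta\le3$, and $\sigma_i,s_j\in[-1,1]$. Then the matrix with entries $G_{ij}=U_{ij}e^{-\theta(\sigma_i-s_j)^2/2}$ satisfies $\|Gg\|_2\ge\gamma(\theta)\|g\|_2$ for all $g$.
\end{lemma}

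\begin{proof}
With $w$ from Lemma~\ref{lem:cone} and $\gamma=\gamma(\theta)$, we split $k_s=\langle k_s,w\rangle w+p_s$. Then $p_s\perp w$ and $\|p_s\|_2^2\le(1-\gamma)/2$. Accordingly, $G=G'+G''$ with
$$
 G'_{ij}=\langle k_{\sigma_i},w\rangle\, U_{ij}\,\langle k_{s_j},w\rangle,\qquad
 G''_{ij}=U_{ij}\langle p_{\sigma_i},p_{s_j}\rangle .
$$
The matrix $G'$ is the product of $U$ and two diagonal matrices, so $\|G'g\|_2\ge\frac{1+\gamma}2\|g\|_2$. Using $\|U\|=1$ for each coordinate $n$, and then the Cauchy--Schwarz inequality,
$$
 |\langle G''g,h\rangle|\le\sum_{n\ge0}\Bigl(\sum_i|h_ip_{\sigma_i}(n)|^2\Bigr)^{1/2}\Bigl(\sum_j|g_jp_{s_j}(n)|^2\Bigr)^{1/2}
 \le\frac{1-\gamma}2\|g\|_2\|h\|_2 .
$$
The triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:window}
Let $(V,E,b)$ be an edge-weighted finite graph with times $t_y\ge0$. If $\Lambda\tau<8\log(1+\sqrt2)$, then $A$ is invertible and
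$$
 \|A^{-1}\|\le\frac{e^{\Lambda(t_{\min}+t_{\max})/2}}{\gamma(\Lambda\tau/4)} .
$$
In particular, if $\Lambda\tau\le4.87$, then $\|A^{-1}\|\le e^{\Lambda t_{\max}}$, which is the value for the common time $t_{\max}$.
\end{theorem}

\begin{proof}
The case $\tau=0$ is immediate, so let $\theta=\Lambda\tau/4\in(0,3)$. We choose a real orthonormal basis $\{\phi_i\}$ with $-\Delta\phi_i=\lambda_i\phi_i$ and set $U_{iy}=\phi_i(y)$. Then $(UA)_{iy}=U_{iy}e^{-\lambda_it_y}$. Define $\sigma_i,s_y\in[-1,1]$ by
$$
 \lambda_i=\frac\Lambda2(1-\sigma_i),\qquad t_y=t_{\min}+\frac\tau2(1+s_y).
$$
Completing the square in $\lambda_it_y=\lambda_it_{\min}+\theta(1-\sigma_i)(1+s_y)$ gives
$$
 \lambda_it_y=\Bigl[\lambda_it_{\min}+\theta\Bigl(1-\sigma_i-\frac{\sigma_i^2}2\Bigr)\Bigr]
 +\frac\theta2(\sigma_i-s_y)^2+\Bigl[\theta\Bigl(s_y-\frac{s_y^2}2\Bigr)\Bigr].
$$
The first bracket is at most $\Lambda t_{\min}+3\theta/2$ and the second is at most $\theta/2$. Thus, $UA=D_1GD_2$, where $G$ is as in Lemma~\ref{lem:schur} and $D_1,D_2$ are diagonal with entries at least $e^{-\Lambda t_{\min}-3\theta/2}$ and $e^{-\theta/2}$, respectively. It follows that
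$$
 \|Ag\|_2\ge\gamma(\theta)\,e^{-\Lambda t_{\min}-2\theta}\|g\|_2 ,
$$
and $2\theta=\Lambda\tau/2$ gives the claimed bound. If $\Lambda\tau\le4.87$, then $\gamma(\theta)=e^{-\Lambda\tau/2}$.
\end{proof}

\subsection{Sharpness on rook's graphs}

The $n\times n$ rook's graph is the unweighted graph on $\{1,\dots,n\}^2$ in which two vertices are adjacent if they differ in exactly one coordinate. It is the Cartesian product of two complete graphs, and $\Lambda=2n$. Given $Q\subset\{1,\dots,n\}$, let $V_\ell$ be the set of vertices with exactly $\ell$ coordinates in $Q$, and let $\mu_\ell$ be the uniform probability vector on $V_\ell$, for $\ell\in\{0,1,2\}$.

\begin{proposition}\label{prop:rook}
Suppose $p=|Q|/n\in(0,1/2)$, set $q=1-p$, and let $\rho$ be the root in $(0,1)$ of
\begin{equation}\label{eq:quadratic}
 q(q-p)\rho^2+4pq\rho-p(q-p)=0 .
\end{equation}
Assign the time $\frac\ell n\log(1/\rho)$ to each vertex in $V_\ell$. Then $\Lambda\tau=4\log(1/\rho)$, and there is $c\in(0,1)$ such that
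$$
 A\mu_2=A\bigl(c\mu_1+(1-c)\mu_0\bigr).
$$
\end{proposition}

\begin{proof}
The left side of \eqref{eq:quadratic} increases on $[0,1]$ from a negative value to $1$, so $\rho$ is well defined. The heat flow for time $t$ acts on the two coordinates independently. Each is kept with probability $e^{-nt}$ and is otherwise replaced by a uniformly chosen one. By symmetry, each $A\mu_\ell$ is a probability vector that is constant on each of $V_0,V_1,V_2$. Such a vector is determined by the expected number of coordinates in $Q$ and the probability that both are in $Q$. For $A\mu_0$, $A\mu_1$ and $A\mu_2$, these pairs are
$$
 (0,0),\qquad(\alpha_0+\alpha_1,\ \alpha_0\alpha_1),\qquad(2\alpha,\ \alpha^2),
$$
where $\alpha_0=p(1-\rho)$, $\alpha_1=p+q\rho$ and $\alpha=p+q\rho^2$. Expanding gives
$$
 \alpha(\alpha_0+\alpha_1)-2\alpha_0\alpha_1=\rho\bigl(q(q-p)\rho^2+4pq\rho-p(q-p)\bigr)=0 .
$$
Hence the third pair is $c$ times the second, with $c=4\alpha_0\alpha_1/(\alpha_0+\alpha_1)^2\in(0,1)$.
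\end{proof}

\begin{theorem}\label{thm:rook}
For each $C>8\log(1+\sqrt2)$, there is a rook's graph with times such that $\Lambda\tau<C$ and $A$ is singular. On the $7\times7$ rook's graph, there are a vertex $y$ and times with
$$
 \Lambda\tau=4\log\frac{12+7\sqrt6}5=7.0515\ldots
$$
such that (LP$'$) for $f=A\delta_y$ and $\epsilon=0$ has a solution that vanishes at $y$.
\end{theorem}

\begin{proof}
For $p=(2-\sqrt2)/4$ we have $4pq=(q-p)^2=1/2$. Equation \eqref{eq:quadratic} then reduces to $(\rho+1)(q\rho-p)=0$, so $1/\rho=q/p=(1+\sqrt2)^2$. The root depends continuously on $p$, and rational approximation of this value of $p$ gives the first claim.

For $n=7$ and $|Q|=1$, the vector $\mu_2$ is a unit mass $\delta_y$. Equation \eqref{eq:quadratic} becomes $30\rho^2+24\rho-5=0$, so $1/\rho=(12+7\sqrt6)/5$. By Lemma~\ref{lem:equiv}, the vector $c\mu_1+(1-c)\mu_0$ solves (LP$'$).
\end{proof}

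\begin{corollary}\label{cor:ode}
Let $H$ be a real symmetric matrix. If every component of a nonzero solution of $u'=Hu$ has a zero in a given interval of length $\tau$, then $\tau\|H\|\ge4\log(1+\sqrt2)$. The constant is best possible.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:window} only uses that $-\Delta$ is symmetric with spectrum in $[0,\Lambda]$. After a translation in time, we apply it to $H-\|H\|\Id$ with $\Lambda=2\|H\|$. The solution $e^{-\|H\|t}u(t)$ shows, as in Lemma~\ref{lem:equiv}, that the corresponding matrix $A$ is singular. This gives the inequality. Sharpness follows from Theorem~\ref{thm:rook} with $H=\Delta+\frac\Lambda2\Id$.
\end{proof}

\section{Recovery for Slowly Varying Times}\label{sec:slow}

We now remove the restriction on $\tau$ and use the geometry of the graph. As in Davies' method for heat kernel bounds \cite{Davies}, we conjugate the Laplacian with an exponential weight. Here, the exponent is a complex multiple of the function $y\mapsto t_y$. To obtain the sharp constant, we rely on an inequality of Duffin and Schaeffer.

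\begin{lemma}[\cite{DS}, see also {\cite[Chapter 6]{Boas}}]\label{lem:DS}
Let $\psi$ be an entire function of exponential type at most $\eta$ that maps $\mathbb R$ into $[-1,1]$. Then $|\psi(\zeta)|\le\cosh(\eta\operatorname{Im}\zeta)$ for all $\zeta\in\mathbb C$.
\end{lemma}

For the next two statements, we work in complex $\ell^2(V)$ and assume the normalization $\Lambda=2$. We set
$$
 B=\Id+\Delta,\qquad m=\frac{t_{\min}+t_{\max}}2,\qquad S=\operatorname{diag}(t_y-m)_{y\in V},\qquad R=\cosh r_0=1.8101\ldots .
$$
Then $\|B\|\le1$, $\|S\|=\tau/2$ and $\|RS\|\le\tau$.

\begin{lemma}\label{lem:accretive}
Suppose $\eta\le\beta_0$. For $z=Re^{i\varphi}$, the operator $F(z)=\Id-z^{-1}e^{-zS}Be^{zS}$ satisfies $\|F(z)\|\le3$ and
$$
 \Re\langle F(z)v,v\rangle\ge\tfrac25\sin^2\varphi\,\|v\|_2^2\qquad\text{for all }v\in\ell^2(V).
$$
\end{lemma}

\begin{proof}
For a unit vector $v$, consider
$$
 \psi(\zeta)=\langle e^{-i\zeta S}Be^{i\zeta S}v,v\rangle=\sum_{x,y\in V}B_{xy}\,v(y)\overline{v(x)}\,e^{i\zeta(t_y-t_x)} .
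$$
Only terms with $x=y$ or $\{x,y\}\in E$ contribute, so $\psi$ has exponential type at most $\eta$. For real $\zeta$, the operator $e^{i\zeta S}$ is unitary, and hence $\psi(\zeta)\in[-1,1]$. Lemma~\ref{lem:DS} with $\zeta=-iz$, together with $R\eta\le r_0$, gives
$$
 |\langle(\Id-F(z))v,v\rangle|\le\frac{\cosh(r_0\cos\varphi)}R\le\cos^2\varphi+\frac{\sin^2\varphi}R .
$$
In the last step, we used the convexity of $u\mapsto\cosh(r_0\sqrt u)$ on $[0,1]$. The lower bound follows from $1-1/R>2/5$. Since the norm of an operator is at most twice its numerical radius, we also get $\|\Id-F(z)\|\le2$.
\end{proof}

We turn this positivity into an estimate for the inverse by integrating over the circle. The idea is familiar from the factorization of operator functions with positive real part, see \cite{Markus}. A correction term is needed because the lower bound vanishes at $z=\pm R$.

\begin{proposition}\label{prop:circle}
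Suppose $\eta\le\beta_0$, let $c\in\ell^2(V)$, and let $f=\sum_yc(y)e^{(t_y-m)B}\delta_y$. Then
$$
 \|c\|_2\le(1+22\tau)e^\tau\|f\|_2 .
$$
\end{proposition}

\begin{proof}
The entire function
$$
 h(z)=\sum_{y\in V}c(y)\int_0^{t_y-m}e^{z(t_y-m-u)}e^{uB}\delta_y\,du
$$
satisfies $(z\Id-B)h(z)=e^{zS}c-f$. Therefore, $k(z)=ze^{-zS}h(z)$ is entire, vanishes at $0$, and obeys
\begin{equation}\label{eq:Fk}
 F(z)k(z)=c-e^{-zS}f,\qquad z=Re^{i\varphi}.
\end{equation}

For real $a$, we have
$$
 e^{ae^{i\varphi}}-\cosh a-e^{-i\varphi}\sinh a
 =\sum_{n\text{ even}}\frac{a^n}{n!}(e^{in\varphi}-1)+\sum_{n\text{ odd}}\frac{a^n}{n!}(e^{in\varphi}-e^{-i\varphi}).
$$
By $|\sin j\varphi|\le j|\sin\varphi|$ for integers $j\ge0$, the $n$th difference in parentheses has modulus at most $2n|\sin\varphi|$. The whole expression is thus bounded by $2|a|e^{|a|}|\sin\varphi|$. Applying this to the diagonal entries of $-RS$, we see that $p(\varphi)=\cosh(RS)f-e^{-i\varphi}\sinh(RS)f$ satisfies
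\begin{equation}\label{eq:correction}
 \|p(\varphi)-e^{-zS}f\|_2\le2\tau e^\tau|\sin\varphi|\,\|f\|_2 .
\end{equation}

As a function of $\varphi$, the vector $k(z)$ has only positive Fourier frequencies, whereas $c-p(\varphi)$ has only the frequencies $0$ and $-1$. Their inner product therefore has mean zero. Let
$$
 X=\Bigl(\frac1{2\pi}\int_0^{2\pi}\sin^2\varphi\,\|k(z)\|_2^2\,d\varphi\Bigr)^{1/2}.
$$
Using Lemma~\ref{lem:accretive}, \eqref{eq:Fk}, \eqref{eq:correction} and the Cauchy--Schwarz inequality,
\begin{align*}
 \frac25X^2&\le\frac1{2\pi}\Re\int_0^{2\pi}\langle c-e^{-zS}f,k(z)\rangle\,d\varphi\\
 &=\frac1{2\pi}\Re\int_0^{2\pi}\langle p(\varphi)-e^{-zS}f,k(z)\rangle\,d\varphi
 \le2\tau e^\tau\|f\|_2\,X .
\end{align*}
Hence $X\le5\tau e^\tau\|f\|_2$. Finally, \eqref{eq:Fk} gives $\|c\|_2\le3\|k(z)\|_2+e^\tau\|f\|_2$ on the circle. Multiplying by $\sqrt2\,|\sin\varphi|$ and taking the root mean square yields $\|c\|_2\le3\sqrt2X+e^\tau\|f\|_2$. The claim follows from $15\sqrt2<22$.
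\end{proof}

\begin{theorem}\label{thm:slow}
Let $(V,E,b)$ be an edge-weighted finite graph with times $t_y\ge0$. If $\Lambda\eta\le2\beta_0$, then $A$ is invertible and
$$
 \|A^{-1}\|\le(1+11\Lambda\tau)\,e^{\Lambda(t_{\max}+\tau/4)} .
$$
\end{theorem}

\begin{proof}
By rescaling, we may assume $\Lambda=2$. Given $g$, the vectors $c=e^{-S}g$ and $f=e^{-m\Delta}Ag$ are related as in Proposition~\ref{prop:circle}. Thus,
$$
 \|g\|_2\le e^{\tau/2}\|c\|_2\le(1+22\tau)\,e^{3\tau/2}e^{2m}\|Ag\|_2 ,
$$
and it remains to insert $2m=2t_{\max}-\tau$.
\end{proof}

\subsection{Sharpness on cycles}

In view of Lemma~\ref{lem:equiv}, we look for a solution of the heat equation whose zeros travel quickly through all the vertices. We first construct it on the integers and then pass to a cycle by reflection.

Fix $\beta\in(\beta_0,1]$ and a tolerance $\kappa>0$. Define $r>0$ by $\sinh r=1/\beta$, and let $\nu=\beta\cosh r=\coth r$. The assumption $\beta>\beta_0$ means $r<r_0$, and hence $\nu>r$. We study the equation
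\begin{equation}\label{eq:line}
 \partial_tu(x,t)=\frac\beta2\bigl(u(x-1,t)+u(x+1,t)\bigr),\qquad x\in\mathbb Z,\ t\in\mathbb R .
\end{equation}
It is solved by $I_x(\beta t)$, where the modified Bessel functions are defined by $e^{z(\zeta+1/\zeta)/2}=\sum_{x\in\mathbb Z}I_x(z)\zeta^x$. We recall that $I_{-x}=I_x$, that $I_x(-z)=(-1)^xI_x(z)$, that $I_x(z)>0$ for $z>0$, and that $z(I_{x-1}(z)-I_{x+1}(z))=2xI_x(z)$. Consequently,
$$
 v(x,t)=\frac\beta2\bigl(I_{x-1}(\beta t)-I_{x+1}(\beta t)\bigr)-I_x(\beta t)
$$
solves \eqref{eq:line} and satisfies
\begin{equation}\label{eq:v}
 t\,v(x,t)=(x-t)I_x(\beta t),\qquad v(0,t)=-I_0(\beta t),\qquad v(-x,-t)=(-1)^xv(x,t).
\end{equation}
In particular, $v(x,x)=0$ for all $x$ except $x=0$. We need a standard saddle point estimate, compare the bounds of Pang \cite{Pang}.

\begin{lemma}\label{lem:saddle}
Let $\Phi(t)=e^{(\nu-r)t}/(t\sqrt{2\pi\nu t})$ for $t>0$. If $t\to\infty$ while $x-t$ stays bounded, then
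\begin{equation}\label{eq:asymptotic}
 \frac{I_x(\beta t)}{t}\sim\Phi(t)e^{-r(x-t)},\qquad\text{so}\qquad
 \frac{v(x,t)}{\Phi(t)}=(x-t)e^{-r(x-t)}+o(1).
\end{equation}
Moreover, there is a constant $C$ such that for all $x\in\mathbb Z$ and $t>0$,
\begin{equation}\label{eq:tail}
 |v(x,t)|\le C\,\Phi(t)\,|x-t|\,e^{-r(|x|-t)} .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's formula on the circle $|\zeta|=e^r$ gives $I_x(\beta t)=e^{\nu t-rx}P_t(x)$, where
$$
 P_t(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\nu t(1-\cos\xi)}e^{i(t\sin\xi-x\xi)}\,d\xi .
$$
Since $1-\cos\xi\ge2\xi^2/\pi^2$ on $[-\pi,\pi]$, the quantity $\sqrt t\,|P_t(x)|$ is uniformly bounded. With $I_x=I_{|x|}$ and \eqref{eq:v}, this proves \eqref{eq:tail}. If $x-t$ stays bounded, then substituting $\xi=u/\sqrt t$ and using dominated convergence gives $\sqrt{2\pi\nu t}\,P_t(x)\to1$, which proves \eqref{eq:asymptotic}.
\end{proof}

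Because $\nu>r$, the amplitude $\Phi$ grows exponentially. This allows two distant copies of $v$ to supply each other's missing zero.

\begin{lemma}\label{lem:two}
For each sufficiently large odd $N$, the solution
$$
 w(x,t)=v(x+N,t+N)+v(x-N,t-N)
$$
of \eqref{eq:line} has the following properties:
\begin{enumerate}
\item $w(-x,-t)=(-1)^{x+1}w(x,t)$.
\item For every integer $x\ge0$, the function $w(x,\cdot)$ takes both signs in $[x-\kappa/2,x+\kappa/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first property follows from \eqref{eq:v}. For $n\ne0$, let $a_n=I_n(\beta n)/n$, so $\partial_tv(n,n)=-a_n$ and $a_{-n}=(-1)^{n+1}a_n$. The numbers $a_1,a_2,\dots$ are positive, and $a_{n+1}/a_n\to e^{\nu-r}>1$ by \eqref{eq:asymptotic}. Thus, for large $N$ we have $a_j>a_n$ whenever $j>N>n\ge1$.

For $x\ge0$ with $x\ne N$, we have $w(x,x)=0$ and $-\partial_tw(x,x)=a_{x+N}+a_{x-N}$. This sum equals $2a_N$ for $x=0$, is at least $a_{N+x}-a_{N-x}>0$ for $0<x<N$, and has two positive terms for $x>N$. In each case, the zero is simple and $w(x,\cdot)$ changes sign there.

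For $x=N$, we have $w(N,N+s)=v(2N,2N+s)-I_0(\beta s)$. By \eqref{eq:asymptotic}, the values at $s=\pm\kappa/2$ tend to $\mp\infty$ as $N\to\infty$.
\end{proof}

We fix such an $N$. For an integer $M\ge2$, let
$$
 W_M(x,t)=\sum_{j\in\mathbb Z}\bigl(w(x+4Mj,t)-w(2M-x+4Mj,t)\bigr).
$$
Cauchy's estimate $|I_x(z)|\le e^{|z|\cosh r-r|x|}$ shows that the series and its time derivative converge locally uniformly, and that $W_M\to w$ pointwise as $M\to\infty$. The function $W_M$ solves \eqref{eq:line}, has period $4M$ in $x$, and satisfies
\begin{equation}\label{eq:symmetry}
 W_M(2M-x,t)=-W_M(x,t),\qquad W_M(-x,-t)=(-1)^{x+1}W_M(x,t).
\end{equation}
The reflection displaces the zeros near $x=M$. To describe this, we set $d_k=2k/(e^{2kr}-1)$ for $k\ge1$. This sequence decreases to zero, and $d_1<1$ because $\beta\le1$ implies $e^r\ge1+\sqrt2$.

\begin{lemma}\label{lem:zeros}
If $M$ is sufficiently large, then for every integer $x$ with $0\le x<M$, the function $W_M(x,\cdot)$ takes both signs within distance $\kappa$ of $x-d_{M-x}$.
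\end{lemma}

\begin{proof}
Otherwise, there is a sequence of pairs $(M,x)$ with $M\to\infty$ for which the claim fails. Passing to a subsequence, we may assume that either $x$ is constant, or that $x\to\infty$ and $k=M-x$ is constant or tends to infinity.

If $x$ is constant, then $d_{M-x}\to0$, and the pointwise convergence $W_M\to w$ contradicts Lemma~\ref{lem:two}.

Now let $x\to\infty$, fix $s\in\mathbb R$, and put $t=x+s$. For $t>N$, the estimates \eqref{eq:asymptotic} and \eqref{eq:tail} for $v$ also hold for $w$, with $\Phi(t)$ replaced by $\Psi(t)=\Phi(t+N)+\Phi(t-N)$ and $C$ replaced by $Ce^{2rN}$. The term $j=0$ in $W_M(x,t)$ is $w(x,t)-w(x+2k,t)$. The other terms involve distinct spatial arguments $y$ with $n=|y|-x\ge2M$, and for these $|y-t|\le2n+|s|$. Their total contribution is therefore at most
$$
 2Ce^{2rN}\Psi(t)\sum_{n\ge2M}(2n+|s|)e^{-r(n-s)}=o(\Psi(t)).
$$
If $k$ is constant, we obtain
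$$
 \frac{W_M(x,x+s)}{\Psi(x+s)}\longrightarrow-se^{rs}-(2k-s)e^{-r(2k-s)}=-e^{rs}(1-e^{-2kr})(s+d_k),
$$
and this limit has opposite signs at $s=-d_k\pm\kappa/2$. If $k\to\infty$, then $w(x+2k,t)=o(\Psi(t))$ by \eqref{eq:tail}. The limit is then $-se^{rs}$, which has opposite signs at $s=\pm\kappa/2$, while $d_k\to0$. Both cases contradict the choice of the sequence.
\end{proof}

\begin{theorem}\label{thm:cycle}
For each $C>2\beta_0$, there is an unweighted cycle with times $t_y\ge0$ such that $\Lambda\eta<C$ and $A$ is singular.
\end{theorem}

\begin{proof}
Choose $\beta\in(\beta_0,1]$ and $\kappa>0$ with $2\beta(1+2\kappa)<C$. Let $M$ be so large that Lemma~\ref{lem:zeros} applies and $d_M\le\kappa$. Then $W_M$ is not identically zero. For $0\le x<M$, we select a zero $t_x$ of $W_M(x,\cdot)$ with
$$
 |t_x-(x-d_{M-x})|\le\kappa .
$$
We can take $t_0=0$, because $W_M(0,\cdot)$ is odd. Consecutive values of $x-d_{M-x}$ differ by a number in $(0,1)$, so $|t_{x+1}-t_x|\le1+2\kappa$ for $0\le x\le M-2$. By \eqref{eq:symmetry}, $W_M(M,\cdot)$ vanishes identically, and we let $t_M=t_{M-1}$. Next, we set $t_{-x}=-t_x$ for $0\le x\le M$, and $t_{2M-x}=t_x$ for $|x|\le M$. This defines times on the cycle $\mathbb Z/4M\mathbb Z$ with $\eta\le1+2\kappa$, and \eqref{eq:symmetry} gives $W_M(x,t_x)=0$ at every vertex.

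If each edge has the weight $\beta/2$, then $\Lambda=2\beta$, and $u=e^{-\beta t}W_M$ is a nonzero solution of $\partial_tu=\Delta u$ that vanishes at each $(x,t_x)$. After a translation in time, all $t_x$ are nonnegative, and $A$ is singular by Lemma~\ref{lem:equiv}. Rescaling to unit weights preserves $A$ and $\Lambda\eta\le2\beta(1+2\kappa)<C$.
\end{proof}

\section{Recovery from Noisy Data}\label{sec:noise}

We conclude by collecting the resulting guarantees for the program in Definition~\ref{def:LP}.

\begin{theorem}\label{thm:noise}
Let $(V,E,b)$ be an edge-weighted finite graph with times $t_y\ge0$. Let $g\in\ell^2(V)$ be arbitrary, let $f=Ag+\omega$ with $\|\omega\|_2\le\epsilon$, and let $\hat g$ solve (LP$'$).
\begin{enumerate}
\item If $\Lambda\tau<8\log(1+\sqrt2)$, then
$$
 \|\hat g-g\|_2\le\frac{2e^{\Lambda(t_{\min}+t_{\max})/2}}{\gamma(\Lambda\tau/4)}\,\epsilon .
$$
For $\Lambda\tau\le4.87$, the right-hand side equals $2e^{\Lambda t_{\max}}\epsilon$.
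\item If $\Lambda\eta\le2\beta_0$, then
$$
 \|\hat g-g\|_2\le2(1+11\Lambda\tau)\,e^{\Lambda(t_{\max}+\tau/4)}\,\epsilon .
$$
\end{enumerate}
If $8\log(1+\sqrt2)$ or $2\beta_0$ is replaced by a larger number, then the respective condition no longer guarantees $\hat g=g$, even for $\epsilon=0$, a nonnegative signal and an unweighted graph.
\end{theorem}

\begin{proof}
Both $g$ and $\hat g$ are feasible, so $\|A(\hat g-g)\|_2\le2\epsilon$. The bounds follow from Theorems~\ref{thm:window} and~\ref{thm:slow}. The last claim follows from Theorems~\ref{thm:rook} and~\ref{thm:cycle}, together with Lemma~\ref{lem:equiv}.
\end{proof}

The proof only uses feasibility, so the same bounds hold for the linear estimate $A^{-1}f$. For comparison, the final theorem of \cite{BM} gives an error bound of at least $(8\sqrt J+4)\epsilon$ for $J$ separated sources, under assumptions that imply $e^{\Lambda t_{\max}}\le5/4$. In that range, Theorem~\ref{thm:noise} gives $\|\hat g-g\|_2\le\frac52\epsilon$ for every signal.

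\end{document}
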